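# MATRIX SKETCHING UNDER HEAVY SPECTRAL TAILS: A LOG-SQUARED BARRIER AND A MATCHING SKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyadic Block Sketching fixes a covariance error budget $\epsilon$ and enlarges its sketch to meet it. On full-rank streams with heavy spectral tails, it ends up storing the whole $d\times d$ covariance matrix. Offline, only the eigenvalues above $\epsilon$ need to be stored. We ask how far below $\epsilon$ an eigenvalue must lie before a one-pass sketch can ignore it, and we show that the answer is a factor of $\Theta(\log^2 d)$. Our main result is a lower bound for sketches that store linear combinations of rows and preselected vectors, with coefficients computed from inner products. This class includes Frequent Directions, random projections and Oja's method, and scalar memory is unlimited. We construct streams on which any such sketch with $d^{0.99}$ vectors has error $\Omega(\log k\log d)\,\lambda_{k+1}$, for $k$ between a power of $\log d$ and a small power of $d$. We also give a sketch in this class with $\tilde O(k)$ vectors and error $O(\log^2 d)\,\lambda_{k+1}$, and a variant that adjusts its size to a given budget. The bounds match up to a constant factor when $k$ is polynomial in $d$.

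## 1 INTRODUCTION

Sketch-based linear bandits replace the covariance matrix $A=\sum_t x_tx_t^\top$ of the selected arms by a low-rank approximation $\hat A$. Their regret bounds depend on the error $\|A-\hat A\|_2$. With $l$ rows, Frequent Directions (FD) guarantees

$$\|A-\hat A\|_2\le\min_{k<l}\frac{1}{l-k}\sum_{i>k}\lambda_i,\tag{1}$$

where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $A$ (Ghashami et al., 2016). Since the spectrum is unknown in advance, Wen et al. (2024) propose to fix the error and let the size vary. Their Dyadic Block Sketching (DBS) keeps the error below $2\epsilon$ by freezing blocks and doubling the sketch size. It reverts to exact updates on full-rank matrices with heavy tails, for which they advise against sketching.

A heavy tail, however, does not make a matrix hard to approximate. The least rank that achieves error $\epsilon$ is $k_A(\epsilon)$, the number of eigenvalues above $\epsilon$, whatever the sum of the others. The difficulty is that a streaming sketch has to find the large eigenvalues while the tail conceals them. We therefore ask: *How far below the error budget must the tail lie for the sketch size to stop depending on it?*

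We show that the critical gap is $\Theta(\log^2 d)$ for *span sketches*, a class containing DBS and the sketches it builds on. Our contributions are as follows.

- We prove that a span sketch with $d^{1-\beta}$ vectors can be forced to have error $\Omega(\beta\log k\log d)\,\lambda_{k+1}$. The hard stream consists of unit vectors and is drawn independently of the sketch.
- We identify the mechanism behind this bound. Two Gram matrices whose lower triangles differ by a diagonal similarity act in the same way on a one-pass sketch. We construct such a pair, with a polynomially bounded similarity, whose norms differ by a factor of $\Omega(\log^2 d)$.
- We give a matching sketch that keeps the block structure of DBS. Its guarantees hold at every round, even when rows depend on its earlier outputs, as the arms of a bandit do.

**Related Work.** The closest results concern a single eigenvector. Price & Xun (2024) recover it in near-linear space when $\lambda_1/\lambda_2=\Omega(\log T\log d)$, where $T$ is the stream length. They show that a constant ratio does not allow vanishing error in subquadratic space, and they leave higher ranks open. Kacham & Woodruff (2024) reduce the sufficient ratio to $O(\log^2 d)$. They also show that the fixed-step method of Price and Xun fails at ratio $\Theta(\log d/\log\log d)$. Polynomial lower bounds on the ratio are known for mergeable summaries (Price & Xun, 2024), but these do not cover iterative methods. We know of no earlier superlogarithmic bound that does. Karnin & Liberty (2015) control a spectral residual with a growing subspace, using the covariance matrix or an FD sketch of it to decide when to grow. Our algorithm takes the growing subspace from their work and the idea of testing for norm growth from Price and Xun.

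**Organization.** Section 2 defines the model and states the lower bound. Section 3 describes the hard stream, Section 4 presents the matching sketch, and Section 5 concludes. The proofs are in the appendices.

## 2 REVISITING ERROR-BOUNDED MATRIX SKETCHING

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. For a square matrix, $\operatorname{Re}M=(M+M^*)/2$. We set $k_A(\tau)=\#\{i:\lambda_i(A)>\tau\}$. Constants are absolute unless stated otherwise, and $d$ is sufficiently large. Arithmetic is exact. The notation $\tilde O$ hides powers of $\log d$ and $\log(2+\lambda_1/\epsilon)$.

### 2.1 SPAN SKETCHES

**Definition 1.** A *span sketch* fixes a list of external vectors in $\mathbb R^d$, possibly at random, before the stream starts. It holds some vectors and has unlimited scalar memory. At any moment it may:

1. load the next external vector;
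2. read inner products among the held vectors and the current row;
3. replace the held vectors by linear combinations of themselves and the current row.

The coefficients may be arbitrary functions of its random coins and of all inner products read so far. Its estimate $\hat A$ may be any function of this information and of the held vectors. A run has *size* at most $m$ if it never holds more than $m$ vectors and loads at most $m$ external ones.

FD is a span sketch, because its shrinking step multiplies the sketch $S$ on the left by a function of $SS^\top$. So are Robust FD (Luo et al., 2019), DBS before its switch to exact updates, row-norm sampling, random projections on either side, and Oja's method with step sizes adapted to the observed inner products.

### 2.2 THE BARRIER

**Theorem 1.** *Fix $\beta\in(0,1)$, let $d$ be large in terms of $\beta$, and let $\ln^{10}d\le k\le d^{\beta/10}$. There is a distribution over streams of at most $d/2$ unit rows, all with the same spectrum, such that*

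$$\lambda_{k+1}\le\tfrac32,\qquad \lambda_1\ge c\,\beta\ln k\,\ln d .$$

*For every span sketch, the probability that its run has size at most $d^{1-\beta}$ and ends with $\|A-\hat A\|\le\lambda_1/4$ is $O(1/\ln d)$.*

The proof is in Appendix B. The zero matrix already has error $\lambda_1$. Thus, on these streams, a sketch of nearly full size does at most four times better than storing nothing, while $k$ vectors chosen offline achieve constant error.

## 3 HIDING A HEAVY DIRECTION IN THE TAIL

### 3.1 CAUSAL SIMILARITY

A one-pass sketch can apply a later row to a vector built from earlier rows, but it cannot do the reverse. It therefore works with the lower triangle of the Gram matrix. The next lemma shows that conjugating this triangle by a diagonal matrix can greatly change the spectrum.

**Lemma 1** (Causal Similarity). *Let $h$ be a sufficiently large integer and let $1\le p\le e^h$ be an integer. There are $n\le e^{5h}$, weights $s_1,\dots,s_n\in[1,e^p]$, and real symmetric $n\times n$ matrices $G,G'$ with unit diagonal, such that*

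$$G'_{tu}=\frac{s_t}{s_u}G_{tu}\ \ (t>u),\qquad \tfrac12I\preceq G\preceq\tfrac32I,\qquad G'\succeq\tfrac12I,\qquad \|G'\|\ge c\,hp.$$

The proof is in Appendix A. The idea is to couple times $t>u$ through $K/(t-u)$, where $K$ is nearly skew-symmetric. The resulting symmetric matrix behaves like a Hilbert transform and has bounded norm. A diagonal similarity of condition number $e^p$ gives $K$ a symmetric part of norm $\Theta(p)$. For that part the cancellation is lost, and the harmonic sum contributes a further factor $h$. A nonlinear correction keeps $G'$ positive.

### 3.2 STREAM DESCRIPTION

We hide one copy of $G'$ among many copies of $G$. Apply Lemma 1 with

$$h=\lfloor\tfrac15\ln k\rfloor,\qquad p=\lfloor\tfrac{\beta}{10}\ln d\rfloor,$$

so that $p\le e^h$ and $n\le k$. Let $N=\lfloor d/(4n)\rfloor$, and fix an orthogonal decomposition

$$\mathbb R^d=\mathcal V_1\oplus\dots\oplus\mathcal V_N\oplus\mathcal V'\oplus\mathcal V_0 .$$

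Each $\mathcal V_a$ with $1\le a\le N$ has a basis $e_{1,a},\dots,e_{n,a}$ with Gram matrix $G$. The space $\mathcal V'$ has a basis $e'_1,\dots,e'_n$ with Gram matrix $G'$. The remaining space $\mathcal V_0$ has dimension at least $d/2$.

Let $B_t$ be the matrix with orthonormal rows $e_{t,1},\dots,e_{t,N},e'_t$. Draw independent uniformly random orthogonal matrices $O_1,\dots,O_n\in O(N+1)$ and $\Theta\in O(d)$. The stream consists of $n$ batches, and batch $t$ lists the rows of $O_tB_t\Theta^\top$.

The nonzero eigenvalues of $A$ are those of $G'$ together with $N$ copies of those of $G$. This gives the spectrum stated in Theorem 1.

### 3.3 ANALYSIS

Put $S_t=\operatorname{diag}(1,\dots,1,s_t)\in\mathbb R^{(N+1)\times(N+1)}$. By Lemma 1,

$$B_tB_u^\top S_u=G_{tu}S_t\qquad(t>u).\tag{2}$$

Call $\ell\in\mathbb R^{N+1}$ the *label* of the vector $B_u^\top S_u\ell$. Equation (2) says that projecting this vector onto a later batch only multiplies its label by a scalar. The sketch therefore cannot amplify the last coordinate of a label, which corresponds to $\mathcal V'$. The rotations $O_t$ ensure that every new label it acquires is random. Appendix B shows that all labels have a tiny last coordinate, so every held vector is almost orthogonal to $\mathcal V'$.

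## 4 A MATCHING SKETCH THROUGH PROBED BLOCKS

### 4.1 ALGORITHM DESCRIPTION

**High-Level Ideas.** A block maintains a growing subspace $U$. It discards only $rr^\top$, where $r$ is the component of the incoming row orthogonal to $U$. Random *probes* run a one-pass analogue of the power method on these residuals. When a probe becomes large, its vectors join $U$ and it is retired. Only one probe is examined at a time, following the sketch switching of Ben-Eliezer et al. (2020).

**Algorithm.** Let $q=\lceil15\log_2d\rceil$, and let $P$ denote the current orthogonal projection onto $U^\perp$.

---

**Algorithm 1:** Probed Block

**Input:** scale $\rho>0$, capacity $l$.

Initialize $U=\{0\}$ and $\hat A=0$. Create $l$ independent probes $(w_0,\dots,w_q)$, each with $w_0$ uniform on the unit sphere and $w_1=\dots=w_q=0$. For each row $x$:

1. If $\|Px\|^2>\rho$, add $x$ to $U$ and count one *expansion*.
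2. Set $r=Px$ and $\hat A\leftarrow\hat A+xx^\top-rr^\top$.
3. In each unretired probe, keep $w_0$ and, for $j=1,\dots,q$, set
$$w_j^{\rm new}=w_j+\frac{rr^\top}{2\rho}\left(w_{j-1}^{\rm new}+w_{j-1}\right).$$
4. While there have been fewer than $l$ expansions and the first unretired probe has $\max_j\|Pw_j\|>d^2$, add its vectors $w_0,\dots,w_q$ to $U$, retire it, and count one expansion.
5. If there have been $l$ expansions, close the block.

---

Identify $U$ with an orthonormal basis, ordered by insertion. We store $\hat A=UY^\top+YU^\top$, where Step 2 adds $\frac12(x+r)x^\top U$ to $Y$ and new columns of $Y$ start at zero. A block is thus a span sketch of size $O(ql)$. Each row and each expansion takes $O(dq^2l)$ time.

As in DBS, a closed block is frozen and a new block receives the next row. The output is the sum of the block estimates.

### 4.2 ANALYSIS

In the following statements, each row may depend on all earlier outputs.

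**Lemma 2** (Block Guarantee). *With probability at least $1-d^{-5/2}$, the following hold after every round of a block, where $A$ is the covariance matrix of the rows it has received.*

1. $0\preceq A-\hat A\preceq4q\rho I$.
2. *The number of expansions is at most $C_1q^2\,k_A(c_0\rho/q)\ln(2+\lambda_1/\rho)$.*

From one block to the next, we can increase either the capacity or the scale.

**Theorem 2.** *There are span sketches with the following guarantees at all rounds, where $A$ is the current covariance matrix.*

*(a) Given $\epsilon>0$ and an integer $2\le b\le d$, with probability at least $1-d^{-2}$ we have $0\preceq A-\hat A\preceq\epsilon I$, and the size is*

$$O\!\left(b\left(1+k_A\!\left(\frac{c\,\epsilon}{\ln^2d\,\log_bd}\right)\right)\ln^3d\,\ln\!\left(d+\frac{\lambda_1}{\epsilon}\right)\right).$$

*(b) Given $k\ge1$, $\epsilon>0$ and $\kappa\ge2$ with $\lambda_1\le\kappa\epsilon$, with probability $1-O(d^{-2}\ln\kappa)$ the size is $O(k\ln^3d\,\ln^2(d\kappa))$ and*

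$$0\preceq A-\hat A\preceq\max\{\epsilon,\ C\ln^2d\cdot\lambda_{k+1}\}\,I.$$

The proofs are in Appendices C and D. Part (b) applies to the streams of Theorem 1 with $\epsilon=1$ and $\kappa=d$. For $k=\lfloor d^{\beta/10}\rfloor$, the optimal factor in front of $\lambda_{k+1}$ is therefore $\Theta(\log^2d)$ at every size from $\tilde O(k)$ to $d^{1-\beta}$. The next corollary answers the question of Section 1.

**Corollary 1.** *For every $\beta\in(0,1/3)$ there are $c_\beta,C_\beta>0$ with the following properties.*

1. *On every stream, a span sketch meets the budget $\epsilon$ with high probability, with size $\tilde O\big(d^\beta(1+k_A(\epsilon/(C_\beta\ln^2d)))\big)$.*
2. *There are a budget $\epsilon$ and a distribution over streams with $k_A(\epsilon/(c_\beta\ln^2d))\le d^\beta$ on which every span sketch of size $d^{1-\beta}$ exceeds the budget with probability $1-o(1)$.*

*Proof.* Use Theorem 2(a) with $b=\lceil d^\beta\rceil$, and Theorem 1 with $k=\lfloor d^{\beta/10}\rfloor$ and $\epsilon=\lambda_1/4$. $\square$

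**Remark 1** (Heavy Tails). Suppose that $k\ll d$ eigenvalues are large and all others equal $\epsilon/\ln^4d$. Bound (1) certifies error $\epsilon$ only with $\Omega(d/\ln^4d)$ rows. Theorem 2(a) with dyadic growth, $b=2$, uses $\tilde O(k)$ vectors without knowing $k$.

**Remark 2** (Form of the Output). The positive part $\hat A_+$ has the usual form $S^\top S$ and satisfies the same bound in spectral norm. Indeed, if $0\preceq A-\hat A\preceq\epsilon I$, then $A-\hat A_+=(A-\hat A)-\hat A_-$ is a difference of two matrices that each lie between $0$ and $\epsilon I$.

## 5 CONCLUSION

A span sketch can ignore a spectral tail of any total mass once it lies a factor of order $\log^2d$ below the error budget, at an arbitrarily small polynomial overhead in size. A gap of smaller order can force nearly full size.

Three questions remain open. Theorem 1 counts vectors in span sketches, and we do not prove it for arbitrary algorithms with a bounded number of bits. For $k=d^{o(1)}$, our bounds $\log k\log d$ and $\log^2d$ do not match. Finally, when $k$ is unknown and the overhead must be polylogarithmic, Theorem 2(a) uses a gap of $\log^3d$.

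## A PROOF OF LEMMA 1

We use von Neumann's inequality in its half-plane form.

**Proposition 1** (von Neumann, 1951). *Let $\operatorname{Re}M\succeq0$, let the spectrum of $M$ lie in $\mathbb H=\{u:\operatorname{Re}u>0\}$, and let $f$ be analytic on $\mathbb H$. If $|f|\le1$, then $\|f(M)\|\le1$. If $\operatorname{Re}f\ge0$, then $\operatorname{Re}f(M)\succeq0$.*

The second assertion is the first one applied to $(f-1)/(f+1)$.

**A pair of similar matrices.** This step is a discrete version of the rank-one positive commutator in Kato (1991). Let $r=hp$ and define $r\times r$ matrices by

$$J_{ij}=\frac{1}{h\sinh((i-j)/h)}\ \ (i\ne j),\qquad J_{ii}=0,$$

$$K=\tfrac18(J+I/h),\qquad D=\operatorname{diag}(e^{i/h})_{i=1}^r,\qquad K'=DKD^{-1}.$$

The matrix $J$ is skew-symmetric and Toeplitz. Its symbol has modulus

$$2\Big|\sum_{j\ge1}\frac{\sin j\theta}{j}\cdot\frac{j/h}{\sinh(j/h)}\Big|.$$

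The partial sums of $\sum_j\sin(j\theta)/j$ have modulus at most 2, and $x/\sinh x$ decreases from 1 to 0. Abel summation gives $\|J\|\le4$. Hence $K$ is normal, with eigenvalues of the form $\frac1{8h}+iy$, $|y|\le\frac12$.

Every entry of $\operatorname{Re}K'$ equals $\frac1{8h}$, so

$$\operatorname{Re}K'=\tfrac p8\,\omega\omega^\top,\qquad \omega=(1,\dots,1)^\top/\sqrt r.\tag{3}$$

Every entry of $K'$ has modulus at most $(1+\coth(1/h))/(8h)\le1$, so $\|K'\|\le r$.

**A function of two variables.** For $|z|\le1$ and $u\in\mathbb H$, use principal branches to define

$$g(z)=\frac1h\ln\!\big(1+(e^h-1)(1-z)\big),\qquad \sigma(u)=\sqrt{1+u^2},\qquad F(z,u)=\frac{h\,(1-g(z))\,u}{1+g(z)\sigma(u)}.$$

Write $g=a+ib$. The argument of the logarithm has real part at least 1 and modulus at most $2e^h$. Using $\cos x\le e^{-x^2/2}$ for $|x|<\pi/2$, we obtain

$$0\le a\le1+\tfrac1h,\qquad |b|\le\tfrac2h,\qquad ha\ge\tfrac12(hb)^2,\qquad |g|\le e^h|1-z|.\tag{4}$$

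Since $\operatorname{Re}g\ge0$ and $\operatorname{Re}\sigma>0$, the denominator of $F$ does not vanish. Also, $F(0,u)=0$ and $F(1,u)=hu$.

**Lemma 3.** *There is a constant $C_2$ such that, for all large $h$ and all $|z|\le1$:*

1. *$|\operatorname{Re}F(z,u)|\le C_2$ at every eigenvalue $u$ of $K$;*
2. *$\operatorname{Re}F(z,u)\ge-C_2$ for every $u\in\mathbb H$.*

*Proof.* The function $(g,u)\mapsto(1-g)u/(1+g\sqrt{1+u^2})$ does not depend on $h$. It is analytic near the compact set $[0,1]\times i[-\frac12,\frac12]$ and purely imaginary on that set. The points in part 1 lie within $O(1/h)$ of the set, so its real part there is $O(1/h)$. This proves part 1.

Part 2 is clear for $z=1$. Otherwise $a>0$, so $F(z,\cdot)$ is continuous on $\overline{\mathbb H}$ and tends to $h(1-g)/g$ at infinity. By the minimum principle, it suffices to consider $u=iy$ with $y$ real.

If $|y|\le1$, then $\sigma\in[0,1]$ and

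$$|\operatorname{Re}F|=\frac{h|b||y|(1+\sigma)}{|1+g\sigma|^2}\le4.$$

If $|y|>1$, put $v=\sigma/u=\sqrt{1-y^{-2}}$ and $\xi=bv-1/y$. Then

$$\operatorname{Re}F=\operatorname{Re}\frac{h(1-g)}{av+i\xi}=\frac{h(1-a)av-hb\xi}{a^2v^2+\xi^2}.$$

Suppose the denominator is at least $1/16$. Since $h(1-a)\ge-1$ and $h|b|\le2$, we get $\operatorname{Re}F\ge-12$.

Otherwise $|\xi|<1/4$ and $av<1/4$. For $h\ge8$ this gives $1/|y|\le1/2$, hence $v\ge1/2$ and $a\le1/2$. By (4), the numerator is at least $(hb)^2/8-hb\xi\ge-2\xi^2$. Thus $\operatorname{Re}F\ge-2$. $\square$

**The Gram matrices.** Expand $F(z,u)=\sum_{j\ge1}f_j(u)z^j$. The matrices $f_j(K)$ are real, because $F(\bar z,\bar u)=\overline{F(z,u)}$. Moreover, $f_j(K')=Df_j(K)D^{-1}$. Set

$$\theta_0=\frac{e^{-h}}{64r^2},\qquad n_0=\lceil2\pi/\theta_0\rceil,\qquad n=n_0r .$$

Since $r\le he^h$, we have $n\le e^{5h}$ for large $h$.

Let $\Lambda$ be the strictly lower triangular $n_0\times n_0$ block matrix whose $(\tau,\tau')$ block is $f_{\tau-\tau'}(K)$ for $\tau>\tau'$. Define $\Lambda'$ in the same way from $K'$, and put

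$$G=I+\frac{\operatorname{Re}\Lambda}{2C_2},\qquad G'=I+\frac{\operatorname{Re}\Lambda'}{2C_2}.$$

Order the indices $(\tau,i)$ lexicographically and give $(\tau,i)$ the weight $e^{i/h}$. Both diagonals equal one, and the stated relation between $G$ and $G'$ holds.

For a real block vector $y=(y_\tau)$, let $\hat y(z)=\sum_\tau y_\tau z^\tau$. Then

$$y^\top\Lambda y=\frac1{2\pi}\int_{-\pi}^{\pi}\hat y(e^{i\theta})^*\,\operatorname{Re}F(e^{i\theta},K)\,\hat y(e^{i\theta})\,d\theta,\tag{5}$$

and likewise for $\Lambda'$ and $K'$. As $K$ is normal, Lemma 3(1) gives $\|\operatorname{Re}\Lambda\|\le C_2$. Lemma 3(2), Proposition 1 and (3) give $\operatorname{Re}F(z,K')\succeq-C_2I$, so $\operatorname{Re}\Lambda'\succeq-C_2I$. Therefore $\frac12I\preceq G\preceq\frac32I$ and $G'\succeq\frac12I$.

**The large eigenvalue.** On $\mathbb H$ we have $\operatorname{Re}(\sigma/u)>0$ and $(\sigma-u)(\sigma+u)=1$, so $|\sigma-u|\le1$. By Proposition 1, $\Sigma=\sigma(K')$ has norm at most $r+1$.

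For $z=e^{i\theta}$ with $|\theta|\le\theta_0$, (4) gives $|g|\le1/(64r^2)$. Hence

$$\|F(z,K')-hK'\|=h|g|\,\big\|(I+\Sigma)(I+g\Sigma)^{-1}K'\big\|\le 2h|g|(r+2)r\le h/16 .$$

By (3), $\omega^\top\operatorname{Re}F(z,K')\,\omega\ge hp/16$ for these $z$.

Take $y_\tau=\omega/\sqrt{n_0}$ in (5). The resulting weight is the Fejér kernel, which is at most $\pi^2/(n_0\theta^2)$. Its mass outside $[-\theta_0,\theta_0]$ is at most $\pi/(n_0\theta_0)\le1/2$. It follows that $y^\top\Lambda'y\ge hp/32-C_2$, and so $\|G'\|\ge hp/(64C_2)$. $\square$

## B PROOF OF THEOREM 1

Let $m=\lfloor d^{1-\beta}\rfloor$. Fix the coins of the sketch, and stop it if it is about to exceed size $m$. Its first $m$ external vectors lie in a fixed $m$-dimensional space $\mathcal Z$.

Apply $\Theta^\top$ to every vector, which preserves all inner products. Batch $t$ becomes $X_t=O_tB_t$, and the external vectors lie in the uniformly random subspace $\mathcal Y=\Theta^\top\mathcal Z$. We realize $\mathcal Y$ as the column space of a standard Gaussian matrix $Z=[z_1,\dots,z_m]$, independent of the $O_t$. In these coordinates the run depends on $\Theta$ only through $\Theta^\top|_{\mathcal Z}$.

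We expose each rotation only on the subspace where it has been observed. This device is standard in query lower bounds; see, for example, Simchowitz et al. (2018).

**Tracking the labels.** Let $\mathcal L_0=\operatorname{span}\{S_t^{-1}B_tz_i:t\le n,\ i\le m\}$. We construct subspaces $\mathcal L_0\subseteq\mathcal L_1\subseteq\dots\subseteq\mathcal L_n$, adding $m$ dimensions at each step, such that after batch $t$ all held vectors lie in

$$\mathcal K_t=\mathcal Y+\sum_{u\le t}B_u^\top S_u\mathcal L_t .$$

There is room for this, since $2mn=o(N)$.

Suppose the claim holds for $t-1$. Condition on the history $\Theta^\top|_{\mathcal Z},Z,O_1,\dots,O_{t-1}$, and put $\mathcal M=S_t\mathcal L_{t-1}$. Equation (2) and the definition of $\mathcal L_0$ give $B_t\mathcal K_{t-1}\subseteq\mathcal M$.

During batch $t$, each held vector and each row has the form $y+X_t^\top c$ with $y\in\mathcal K_{t-1}$. Since $X_tX_t^\top=I$, the inner product of two such vectors is

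$$y^\top y'+c^\top O_tB_ty'+c'^\top O_tB_ty+c^\top c'.$$

This depends on $O_t$ only through $O_t|_{\mathcal M}$. By induction over the operations of the sketch, all the pairs $(y,c)$ are determined by the history and $O_t|_{\mathcal M}$.

At most $m$ vectors are held at the end of the batch. We may therefore choose an $m$-dimensional space $\mathcal C\perp O_t\mathcal M$, determined by the same information, such that all their coefficient vectors $c$ lie in $O_t\mathcal M+\mathcal C$. The choice

$$\mathcal L_t=S_t^{-1}(\mathcal M+O_t^\top\mathcal C)$$

establishes the claim for $t$.

Given the history and $O_t|_{\mathcal M}$, the space $O_t^\top\mathcal C$ is a uniformly random $m$-dimensional subspace of $\mathcal M^\perp$. Thus $\mathcal L_t$ has the conditional law of $\mathcal L_{t-1}+\operatorname{span}\{S_t^{-1}g_{t,i}:i\le m\}$, where the $g_{t,i}$ are fresh standard Gaussian vectors.

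Consequently, whatever the sketch does, $(Z,\mathcal L_n)$ has the law of $(Z,\operatorname{col}\Xi)$. Here $\Xi$ is the matrix with the $2mn$ columns $S_t^{-1}B_tz_i$ and $S_t^{-1}g_{t,i}$.

**Bounding the overlap with $\mathcal V'$.** The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+\tau$ of $\sqrt a$, with probability at least $1-2e^{-\tau^2/2}$ (Davidson & Szarek, 2001).

The first $N$ rows of $\Xi$ are independent centered Gaussian vectors with covariance $(G\otimes I_m)\oplus I_{mn}\succeq\frac12I$. The last row has expected squared norm at most $2mn$, because $s_t\ge1$. With probability $1-O(1/\ln d)$, the first $N$ rows therefore have least singular value at least $\sqrt N/2$, and the last row has norm at most $\sqrt{mn\ln d}$. On this event,

$$|\gamma|\le\eta\|\alpha\|\quad\text{for all }(\alpha,\gamma)\in\mathcal L_n\subseteq\mathbb R^N\times\mathbb R,\qquad \eta=2\sqrt{mn\ln d/N}.\tag{6}$$

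Let $P_0$ and $P'$ be the projections onto $\mathcal V_0$ and $\mathcal V'$. With probability $1-O(1/\ln d)$ we also have

$$\sigma_{\min}(P_0Z)\ge\sqrt d/2,\qquad\|Z\|\le2\sqrt d,\qquad\|P'Z\|_F\le\sqrt{mn\ln d}.\tag{7}$$

Assume (6) and (7). Write a unit vector of $\mathcal K_n$ as $y=Zc+\sum_tB_t^\top S_t(\alpha_t,\gamma_t)$ with $(\alpha_t,\gamma_t)\in\mathcal L_n$.

Since $P_0y=P_0Zc$, we get $\|c\|\le2/\sqrt d$ and $\|Zc\|\le4$. Projecting onto $\mathcal V_1\oplus\dots\oplus\mathcal V_N$ and using $G\succeq\frac12I$ gives $\sum_t\|\alpha_t\|^2\le50$. Hence

$$\|P'y\|\le2\sqrt{mn\ln d/d}+e^p\eta\sqrt{50n}=O\big(d^{-\beta/4}\sqrt{\ln d}\big)\le\tfrac12,\tag{8}$$

where we used $n\le d^{\beta/10}$ and $e^p\le d^{\beta/10}$.

**Bounding the error.** Let $v\in\mathcal V'$ be a top unit eigenvector of $\bar A=\Theta^\top A\Theta=\sum_tB_t^\top B_t$. Let $v_0$ be its normalized projection onto $\mathcal K_n^\perp$. By (8), $\langle v,v_0\rangle^2\ge3/4$, so $v_0^\top\bar Av_0\ge3\lambda_1/4$.

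Choose orthonormal vectors $v_1,\dots,v_{\lfloor d/4\rfloor}\in\mathcal V_0$ that are orthogonal to $\mathcal Y$ and to $v_0$. They lie in $\mathcal K_n^\perp$ and in the kernel of $\bar A$.

Condition on the full history and on $\Theta|_{\mathcal K_n}$. This determines $\hat A$. The restriction of $\Theta$ to $\mathcal K_n^\perp$ is still a uniformly random isometry onto $(\Theta\mathcal K_n)^\perp$. The numbers $(\Theta v_j)^\top\hat A(\Theta v_j)$, $j\ge0$, are therefore exchangeable.

If $\|A-\hat A\|\le\lambda_1/4$, the number with $j=0$ is at least $\lambda_1/2$ and all the others are at most $\lambda_1/4$. By exchangeability, this has probability at most $4/d$. Adding the failure probabilities of (6) and (7) completes the proof. $\square$

## C PROOF OF LEMMA 2

Rescale the rows so that $\rho=1$. Let $P_t$ be the projection used in Step 2 of round $t$, and let $P_t^+$ be the projection at the end of that round. The residual $r_t=P_tx_t$ has norm at most 1. Define $W_0(t)=I$ and, for $j\ge1$,

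$$W_j(0)=0,\qquad W_j(t)=W_j(t-1)+\tfrac12r_tr_t^\top\big(W_{j-1}(t)+W_{j-1}(t-1)\big).\tag{9}$$

An unretired probe that started from $g$ holds the vectors $W_j(t)g$. Moreover, $W_1(t)=\sum_{u\le t}r_ur_u^\top=A-\hat A$.

**Controlling the matrices $W_j$.** Let $\mathcal E$ be the event that $\max_{j\le q}\|P_t^+W_j(t)\|\le d^6$ after every round that leaves the block open.

Fix $i$, and consider the modified run in which probe $i$ is never retired. Its rows and outputs are independent of that probe's starting vector $g_i$. Consider the first round, if there is one, after which probe $i$ is the first unretired probe and the above bound fails. The probability that $\max_j\|P_t^+W_j(t)g_i\|\le d^2$ in that round is at most $d^{-4}\sqrt d$, because a coordinate of $g_i$ has density at most $\sqrt d/2$.

Suppose $\mathcal E$ first fails in the true run while probe $i$ is the first unretired probe. Then the two runs agree up to that round, and the unlikely event above occurs. Every retirement enlarges $U$, so only $i\le d$ is possible. Hence $\Pr[\mathcal E]\ge1-d^{-5/2}$. From now on we assume $\mathcal E$.

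Since $r_t$ lies in the range of $P_{t-1}^+$, induction on $j$ in (9) gives $\|P_{t-1}^+W_j(t)\|\le3d^6$ for $j\le q$. This includes the closing round. If a basis vector $e$ joins $U$ in round $t$, it lies in the range of $P_{t-1}^+$, and $e^\top W_j$ does not change after that round.

Extend the basis of $U$ to an orthonormal basis of $\mathbb R^d$. Every row of $W_j(t)$ in this basis has norm at most $3d^6$. Therefore

$$\|W_j(t)\|\le d^7\qquad(j\le q).\tag{10}$$

**Bounding the error.** Consider the formal power series $\mathbf W_t(z)=\sum_{j\ge0}z^jW_j(t)$. By (9), $\mathbf W_t=\mathbf C_t\mathbf W_{t-1}$, where

$$\mathbf C_t(z)=(I-\tfrac z2r_tr_t^\top)^{-1}(I+\tfrac z2r_tr_t^\top).$$

Since $\mathbf C_t(-z)^\top\mathbf C_t(z)=I$, we have $\mathbf W_t(-z)^\top\mathbf W_t(z)=I$.

For real $\tau$, let $\Phi(\tau)=\sum_{j\le q}(i\tau)^jW_j(t)$. The terms of degrees $1,\dots,q$ in $\Phi(\tau)^*\Phi(\tau)$ vanish. By (10),

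$$\|\Phi(\tau)\|^2\le1+qd^{14}2^{-q}\le4\qquad(|\tau|\le\tfrac12).$$

For a real unit vector $v$, the polynomial $\operatorname{Im}v^\top\Phi(\tau)v$ has degree at most $q$ and modulus at most 2 on $[-\frac12,\frac12]$. By Bernstein's inequality, its derivative at zero is at most $4q$. That derivative is $v^\top W_1(t)v$, which proves part 1.

**Tools for the size bound.** For a symmetric matrix $E$, let $\mathcal TE$ be its lower triangle with the diagonal halved. A *staircase truncation* keeps the entries $(i,j)$ with $j>f(i)$, for a nondecreasing function $f$. After inserting zero rows and columns, it is a triangular truncation.

**Proposition 2** (Matsaev; see Gohberg & Krein, 1970, Chapter III). *For $2\le p<\infty$, the map $\mathcal T$ and every staircase truncation have norm at most $C_0p$ in the Schatten $p$-norm.*

We also need the following classical weak-type estimate. Its proof is a matrix form of Kolmogorov's argument for conjugate functions.

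**Lemma 4.** *If $E\succeq0$, then $\mathcal TE$ has at most $3\operatorname{Tr}(E)/(2\tau)$ singular values greater than $\tau$.*

*Proof.* Scale so that $\tau=1$. Put $L=\mathcal TE$, $M=I+L$ and $Q=L^\top L+E/2$. Triangularity gives $\operatorname{Tr}(LM^{-1})\le\operatorname{Tr}(E)/2$. The symmetric part of $LM^{-1}$ is $M^{-\top}QM^{-1}$, and $M^\top M\preceq2Q+I$. Hence

$$\operatorname{Tr}\big(Q(2Q+I)^{-1}\big)\le\operatorname{Tr}(E)/2.$$

Each eigenvalue of $Q$ above 1 contributes at least $1/3$ to the left side, and $Q\succeq L^\top L$. $\square$

Fix a round $T$. Let $X$ and $R$ have rows $x_t$ and $r_t$ for $t\le T$. Put $\mu=c_0/q\le1/2$ and $k=k_A(\mu)$, where the constant $c_0$ is chosen below. Let $s_0$ and $s$ count the expansions in Steps 1 and 4.

**Counting expansions in Step 1.** Each row added in Step 1 is at distance greater than 1 from the span of the earlier ones. The Gram determinant of these rows therefore exceeds 1. If $s_0>k$, this determinant is at most $\lambda_1^k2^{-(s_0-k)}$. In either case,

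$$s_0\le k\big(1+\log_2(1+\lambda_1)\big).\tag{11}$$

**Counting retired probes.** Let $L=\mathcal T(RR^\top)$, and let $H_j$ have rows $\frac12r_t^\top(W_j(t)+W_j(t-1))$. By (9), we have $H_0=R$, $H_{j+1}=LH_j$ and $W_{j+1}(T)=R^\top H_j$. Thus

$$W_j(T)=R^\top L^{j-1}R\qquad(j\ge1).$$

Let $\nu$ be the number of singular values of $L$ above 1. Write $L=L_0+\Gamma$ with $\|L_0\|\le1$ and $\operatorname{rank}\Gamma=\nu$. We have

$$L^j-L_0^j=\sum_{i<j}L_0^i\,\Gamma L^{j-1-i},$$

and $\|R\|^2\le4q$ by part 1. Hence every vector $W_j(T)g$ with $1\le j\le q$ and $\|g\|=1$ lies within $4q$ of the space $\sum_{i<q}\operatorname{col}(R^\top L_0^i\Gamma)$. This space has dimension at most $q\nu$.

Let $y_i$ be a vector whose test caused probe $i$ to retire. All vectors of that probe then join $U$, so (9) leaves them unchanged afterwards. Thus $y_i=W_{j_i}(T)g_i$ for some $1\le j_i\le q$.

Each $y_i$ is at distance greater than $d^2$ from the span of the earlier ones. The singular values of $[y_1,\dots,y_s]$ therefore have product at least $d^{2s}$. By (10) and $s\le d$, all of them are at most $d^{15/2}$. All but $q\nu$ of them are at most $4q\sqrt d\le d^{3/2}$. Comparing exponents gives

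$$s\le12q\nu.\tag{12}$$

**Bounding $\nu$.** Split $x_t=x_t'+x_t''$, where $x'_t$ is the projection onto the top $k$ eigenvectors of $A$. Let $X''$, $R'$ and $R''$ have rows $x''_t$, $P_tx_t'$ and $P_tx_t''$. Then $\|X''\|^2\le\mu$. With the final $U$ and $P=P_T^+$, we have $RR^\top\preceq F_1+F_2+F_3$, where

$$F_1=2R'R'^\top,\qquad F_2=2(R''U)(R''U)^\top,\qquad F_3=2X''PX''^\top .$$

Whenever $0\preceq E\preceq F$, we have $E=VFV^\top$ for the contraction $V=E^{1/2}(F^{\dagger})^{1/2}$. Hence $RR^\top=E_1+E_2+E_3$, where each $E_i\succeq0$ has Schatten norms no larger than those of $F_i$. We treat the three terms in turn.

For the first term, we use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $M_t=I+\sum_{u\le t}x'_ux_u'^\top$. For $u\le t$ we have $P_tx'_u=P_tr_u-P_tx''_u$, so

$$\|P_tM_tP_t\|\le1+(2\sqrt q+1)^2\le10q.$$

It follows that

$$\|R'\|_F^2\le10q\sum_tx_t'^\top M_t^{-1}x'_t\le10q\ln\det M_T\le10qk\ln(1+\lambda_1).$$

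By Lemma 4, $\mathcal TE_1$ has at most $90qk\ln(1+\lambda_1)$ singular values above $1/3$.

For the second term, $R''U$ is a staircase truncation of $X''U$, and $\dim U\le2q(s+s_0)$. Proposition 2 with $p=4$ gives

$$\|\mathcal TE_2\|_F^2\le4\|R''U\|_{S_4}^4\le8(4C_0)^4\mu^2q(s+s_0).$$

The number of singular values of $\mathcal TE_2$ above $1/3$ is at most nine times this quantity. For a small enough $c_0$, that is at most $(s+s_0)/(24q)$.

For the third term, $F_3$ has rank at most $d$ and norm at most $2\mu$. Proposition 2 with $p=\log_2d$ gives $\|\mathcal TE_3\|\le4C_0\mu\log_2d$. For a small enough $c_0$, this is at most $1/3$.

Weyl's inequality for singular values now gives

$$\nu\le90qk\ln(1+\lambda_1)+\frac{s+s_0}{24q}.$$

Substituting into (12) yields $s+s_0\le2160q^2k\ln(1+\lambda_1)+2s_0$. Together with (11), this proves part 2. $\square$

## D PROOF OF THEOREM 2

We use the decomposability lemma of Wen et al. (2024): the error of the sum of the block estimates is at most the sum of their errors. Each block's covariance matrix is dominated by the current $A$. Lemma 2(2) therefore remains valid when stated with the eigenvalues of $A$.

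**Part (a).** Give block $i=0,1,\dots$ the capacity $b^i$ and the scale $\rho=\epsilon/(4qJ)$, where $J=\lfloor\log_bd\rfloor+2$. A block makes at most $d$ expansions, so at most $J$ blocks are opened. Lemma 2 holds for all of them with probability at least $1-Jd^{-5/2}\ge1-d^{-2}$. The total error is then at most $4q\rho J=\epsilon$.

While block $i$ is active, the total size is $O(qb^i)$. If $i\ge1$, then block $i-1$ has closed, so

$$b^{i-1}\le C_1q^2\,k_A\!\left(\frac{c_0\epsilon}{4q^2J}\right)\ln\!\left(2+\frac{4qJ\lambda_1}{\epsilon}\right).$$

Since $J\le3\log_bd$, the stated size bound follows.

**Part (b).** Give block $i$ the scale $\rho_i=2^i\epsilon/(4q)$ and the capacity

$$l=\lfloor C_1q^2k\ln(2+4q\kappa)\rfloor+1.$$

If Lemma 2 holds for block $i$ and the block closes, then $k_A(c_0\rho_i/q)>k$. Equivalently, $\lambda_{k+1}>c_0\rho_i/q$.

Since $\lambda_1\le\kappa\epsilon$, this can happen only for $i=O(\ln(q\kappa))$. A union bound over these blocks and the next one gives the stated probability. The total size is $O(ql\ln(q\kappa))$, as required.

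While block 0 is active, the error is at most $\epsilon$. While block $i\ge1$ is active, it is at most

$$4q\sum_{j\le i}\rho_j\le16q\rho_{i-1}\le\frac{16q^2}{c_0}\,\lambda_{k+1}.\qquad\square$$
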